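# Smoothed Dueling Bandits: Exact von Neumann Winners in a Dimension-Free Number of Pivots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A von Neumann winner is a distribution over $K$ actions that beats or ties every action in a duel. We study the cost of finding one when preferences are adversarial, except that each action receives a random quality bonus of scale $\sigma$. Our main result is that the Lemke–Howson algorithm finds the exact winner in $O(\sigma^{-4})$ expected pivots, *regardless of the number of actions*. The same holds for every two-player zero-sum game with bounded payoffs. Such games are therefore solved exactly in $O(K\sigma^{-6})$ expected time, which for fixed $\sigma$ is the square root of the input size. Earlier smoothed bounds for pivoting grow polynomially with the dimension. We also give an exact algorithm that reads $O(\sigma^{-2}\ln K)$ columns of the preference matrix, and a dueling-bandit algorithm with regret $\tilde O((\sqrt T+K)/\sigma)$. The leading term of this regret bound is optimal up to a logarithmic factor.

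**Keywords:** dueling bandits, von Neumann winner, zero-sum games, smoothed analysis, pivoting.

## 1. Introduction

Pairwise preferences can be cyclic, so there may be no action that beats all others. Dudík, Hofmann, Schapire, Slivkins and Zoghi (2015) proposed that a learner should then seek a *von Neumann winner*, an optimal mixed strategy in the game defined by the preferences.

In the worst case this is expensive. The winner may use all $K$ actions, and learning it costs regret of order $\sqrt{KT}$. Solving a zero-sum game exactly can require reading $\Omega(K^2)$ entries (Fearnley and Savani, 2016). Independent random entries do not make the winner simple either, since it then uses about half of the actions (Brandl, 2017).

Yet Dudík et al. observed something very different (see their Appendix B). In more than a million matrices of ranker comparisons, no winner used more than five actions. They also asked whether score-based methods could speed up the search for it.

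We show that small supports and fast algorithms both follow from one assumption: the overall quality of each action is slightly unpredictable. An adversary chooses all pairwise preferences. Each action then receives a random bonus, which helps it equally against every opponent. This adds only $K$ random numbers to the $K^2$ entries, and leaves the sum of preferences around every cycle unchanged.

**Contributions.** Our main theorem (Section 4) bounds the expected number of Lemke–Howson pivots by $O(\sigma^{-4})$, for preference matrices and for general zero-sum games. The algorithm is unmodified, and knows neither the bonuses nor $\sigma$. The proof shows that the pivoting path projects to a short staircase in the plane, and that skew-symmetry makes the speeds on the two sides of each corner reciprocal.

We then give two algorithms with instance-dependent guarantees for every preference matrix. The first finds an exact winner from a shortlist built with weighted Borda scores (Section 5). The second learns from duels (Section 6). Under smoothing, the shortlist size and the leading regret term are both nearly optimal. Section 7 bounds the size of an exact winner over a class of contextual policies.

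**Other related work.** Smoothed analysis of pivoting began with Spielman and Teng (2004). For linear programs with $d$ variables, $n$ constraints and all entries perturbed, Bach and Huiberts (2025) obtain $O(\sigma^{-1/2}d^{11/4}\log^{7/4}n)$ pivots. Kelner and Spielman (2006) and Bach, Black, Huiberts and Kafer (2025) perturb right-hand sides, which is closest to our model. These results cover general linear programs, and can be better than ours when $\sigma$ is very small. All of them grow polynomially with the dimension. Counting pivots by comparing edge lengths with a total length is an idea we take from Kelner and Spielman, and from Dadush and Huiberts (2018).

For general-sum games, Lemke–Howson paths can be exponentially long (Savani and von Stengel, 2006), and equilibrium computation remains hard under entrywise noise (Boodaghians et al., 2020). For zero-sum games, *approximate* equilibria are known to be sparse (Althöfer, 1994) and computable in sublinear time (Grigoriadis and Khachiyan, 1995). Maiti et al. (2023) find exact equilibria with support size $k$ using $\tilde O(Kk^5)$ queries.

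Balsubramani et al. (2016) obtain regret $\tilde O(\sqrt{kT})$, plus a matrix-dependent term, when the winner is unique and uses $k$ actions. Ito et al. (2025) obtain an additive term given by inverse gaps, but for pseudo-regret, where the maximum over competitors lies outside the expectation. Our bound has the same form for the regret of Dudík et al., where it lies inside.

## 2. Smoothed preferences and the von Neumann winner

Let $Q$ be a skew-symmetric $K\times K$ matrix. We call $Q$ *valid* if its entries lie in $[-1,1]$. In that case $Q(a,b)$ is the mean of the $\pm1$ outcome of a duel between $a$ and $b$. A distribution $w$ is a *von Neumann winner* if $Qw\le0$ coordinatewise, and an $\varepsilon$-*approximate* winner if $Qw\le\varepsilon$.

A *smoothed* preference matrix has the form
$$Q(a,b)=P(a,b)+g_a-g_b,$$
where $P$ is any valid matrix and $g\in\mathbb R^K$ is a random vector of *qualities*. For $0<\sigma\le1$, we say that $g$ is $\sigma$-*smooth* if it has a density $\rho$ with
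$$\rho(x+h)\ge e^{-\|h\|_1/\sigma}\rho(x)\qquad\text{for all }x\text{ and all }h\ge0.\tag{1}$$
Independent exponential, Laplace, logistic or Gumbel qualities of scale $\sigma$ satisfy (1), with arbitrary locations. Independence is not required. Translations and marginals preserve (1).

**General zero-sum games.** A payoff matrix $A$ with entries in $[-1,1]$ is smoothed in the same way, to $A(a,b)+g_a-g_b$. To treat both cases together, we divide the $K$ actions into *blocks* of size at least two. A preference matrix has one block. A matrix game has two blocks, its rows and its columns, and
$$P=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix}.$$
Let $\mathcal C$ be the set of $w\ge0$ that sum to one on each block. In both cases $\|Pw\|_\infty\le1$ on $\mathcal C$.

For a vector $v$ that is constant on each block, define the *slacks*
$$s=v-g-Pw.\tag{2}$$
Then $w\in\mathcal C$ is an equilibrium exactly when some $v$ gives $s\ge0$ and $w_as_a=0$ for all $a$. The smoothed payoffs against $w$ differ from $g+Pw$ by a vector constant on each block, which $v$ absorbs. So an algorithm can work with $(w,s)$ without knowing $P$ and $g$ separately.

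With one block, equilibria are von Neumann winners, and at an equilibrium $s=-Qw$. Thus $s_a$ is the *gap* by which $a$ loses to $w$.

**The size of the winner.** We state the basic tool for an arbitrary polytope $\mathcal C$ and skew-symmetric matrix $B$. Call $w\in\mathcal C$ an equilibrium for $g$ if it maximizes $u\mapsto\langle u,g+Bw\rangle$ over $\mathcal C$. For a face $F$, let $B_F$ be the compression of $B$ to the linear space parallel to $F$.

**Lemma 1.** *Let $g$ have density $\rho$. Almost surely the equilibrium is unique, and $B_F$ is nonsingular for the smallest face $F$ containing it. Write $\dim F=2j$, and let $\pm\mathrm i b_1,\dots,\pm\mathrm i b_j$ be the eigenvalues of $B_F$. If $\lambda>0$ and $\rho(z-\lambda u)\le\bar\rho(z)$ for all $z$ and all $u\in\mathcal C$, then*
$$\mathbb E\prod_{i=1}^j\Big(1+\frac{\lambda^2}{b_i^2}\Big)\le\int\bar\rho(z)\,dz .$$

**Lemma 2.** *Let $g$ be $\sigma$-smooth, and let $k(g)$ be the support size of the equilibrium of a game with one or two blocks.*

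- *(a) For each fixed $p\ge1$, $\ \mathbb E\,k(g)^p=O(\sigma^{-2p})$.*
- *(b) If $P$ is an average of the $\pm1$ comparison matrices of rankings, then $\mathbb E\,k(g)^p=O((\sigma^{-1}\ln(2/\sigma))^p)$.*
- *(c) At the equilibrium, $\mathbb E\,|\{a:s_a<\sigma\}|\le e\,\mathbb E\,k(g)$.*

*Parts (a) and (b) also hold if the block sums are fixed at any values in $(0,1]$.*

Part (b) describes a population of individually transitive users. Both lemmas are proved in Appendix A.

## 3. Computation and learning scenarios

In the *computational* scenario, the algorithm can read entries of the smoothed matrix and must output an exact equilibrium. We count pivots, columns read, and real arithmetic operations.

In the *online* scenario, $Q$ is valid and unknown. On round $t$ the learner chooses $(a_t,b_t)$ and observes the outcome $r_t$ of their duel. Following Dudík et al., its regret is
$$\mathrm{Reg}_T=\max_a\frac12\sum_{t=1}^T\big[Q(a,a_t)+Q(a,b_t)\big].$$

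Section 4 does not require $Q$ to be valid. The smoothed bounds in Sections 5 and 6 are stated on the event that it is. If $|P(a,b)|\le1/2$ and the qualities are independent exponentials of mean $\sigma$, this event has probability at least $1-Ke^{-1/(2\sigma)}$. This allows $\sigma$ as large as $1/(4\ln K)$.

## 4. Solving the game with Lemke–Howson

Let $H=\{(w,v):w\in\mathcal C,\ s\ge0\}$. The algorithm of Lemke and Howson (1964) fixes an action, say action 1. It walks along edges of $H$ while keeping $w_as_a=0$ for every $a\ne1$:

- Set $w_1=1$. If there is a second block, let it play its best response. Start with $v$ very large on the block of action 1, and lower it until a new slack vanishes.
- While $w_1s_1>0$:
  - Let $a$ be the action with $w_a=s_a=0$. One of these two variables has just reached zero.
  - Increase the other until a new inequality becomes tight. This is one *pivot*.
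- Output $w$.

**Theorem 3.** *Consider any preference matrix or zero-sum matrix game with entries in $[-1,1]$, smoothed by $\sigma$-smooth qualities. From any fixed starting action, Lemke–Howson almost surely returns the exact equilibrium. The expected number of pivots is $O(\sigma^{-4})$, and the expected running time is $O(K\sigma^{-6})$. The implied constants are absolute. If $P$ is an average of rankings, the expected number of pivots is $O(\sigma^{-5/2}\ln^{3/2}(2/\sigma))$.*

The proof is in Appendix B. It follows the two coordinates $(s_1,w_1)$. Only one of them changes along any edge, and their total variation after the initial ray is bounded. So the path can have many edges only if it moves slowly in these coordinates.

A single edge can indeed be very slow, because the adversary controls the conditioning of $P$. However, the speeds of the two edges at a corner multiply to one. Each speed is controlled on average by shifting only the qualities in the current support, and this keeps $K$ out of the bound.

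An algorithm can also supply the noise itself.

**Corollary 4.** *For every valid $P$ and $\varepsilon\in(0,1]$, Lemke–Howson with random bonuses takes $O((\ln K/\varepsilon)^4)$ expected pivots. It returns an $\varepsilon$-approximate winner of $P$ with probability at least $1-1/K$.*

To see this, take independent exponential qualities of mean $\varepsilon/(2\ln K)$. With the stated probability they all lie in $[0,\varepsilon]$. In that case $(Pw)_a\le\langle g,w\rangle-g_a\le\varepsilon$.

## 5. Solving the game with a Borda shortlist

We next reduce the number of columns read. For a valid $Q$, fix any winner $w$, with gaps $s=-Qw$, and let
$$k_\eta=|\{a:s_a<\eta\}|.$$

The algorithm `Shortlist` keeps a set $U$ of actions whose columns it has read. It scores every action against a weighted combination of $U$, in the manner of totally corrective boosting (Warmuth et al., 2006). Define
$$f(z)=\ln\sum_ae^{\eta(Qz)_a},\qquad Z(U)=\{z:\ z_b\ge1\text{ for }b\in U,\ \ z_b=0\text{ for }b\notin U\}.$$

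- Set $U=\emptyset$.
- While no von Neumann winner of $Q$ is supported in $U$:
  - Let $z$ minimize $f$ over $Z(U)$, and let $p_a\propto e^{\eta(Qz)_a}$.
  - Draw $b$ from $p$ conditioned on $b\notin U$. Read its column and add it to $U$.
- Output a winner supported in $U$.

The stopping test is a linear program involving only columns already read.

**Theorem 5.** *For every valid $Q$ and $\eta>0$, `Shortlist` returns an exact winner and reads at most $2k_\eta+2\eta^{-2}\ln K$ columns in expectation. For a smoothed matrix and $\eta=\sigma$,*
$$\mathbb E\big[|U|\,\mathbf 1\{Q\text{ valid}\}\big]=O(\sigma^{-2}\ln K).$$

The proof is in Appendix C.

## 6. Learning the winner from duels

Our online algorithm, `SparringHistory`, builds on Tsallis-INF (Zimmert and Seldin, 2021). To control the maximum inside the regret, it adds a confidence bonus, as in Auer et al. (2002). Uniform exploration would reintroduce a $\sqrt{KT}$ term, so the algorithm explores according to its own past play.

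Set $\gamma=1/(4(1+\ln T))$, $n=\lceil40\gamma^{-1}\ln T\rceil$ and $t_0=nK$. On each round, $a_t$ and $b_t$ are drawn independently from a distribution $p_t$. Write $N_t=\sum_{i\le t}p_i$.

- For $t\le t_0$, let $p_t$ be uniform.
- For $t>t_0$:
  - Let $q_t$ minimize $\sum_{t_0<i<t}\langle q,\tilde\ell_i\rangle-2\sqrt{t-t_0}\sum_a\sqrt{q(a)}$ over distributions $q$.
  - Play $p_t=(1-\gamma)q_t+\gamma N_{t-1}/(t-1)$.
  - Set $\hat\ell_t(a)=\mathbf 1\{a_t=a\}(1-r_t)/(2p_t(a))$ and $\beta_t(a)=\sqrt{n/N_{t-1}(a)}$.
  - Set $\tilde\ell_t=\hat\ell_t+1-\beta_t$.

**Theorem 6.** *For every valid $Q$, every $T\ge K$ and every $\eta>0$, `SparringHistory` satisfies*
$$\mathbb E\,\mathrm{Reg}_T=O\Big(\sqrt{k_\eta T}\,\ln T+\ln^2T\sum_{a:\,s_a\ge\eta}\frac1{s_a}\Big).$$
*For a smoothed matrix,*
$$\mathbb E\big[\mathrm{Reg}_T\,\mathbf 1\{Q\text{ valid}\}\big]=O\Big(\frac{\sqrt T\ln T+K\ln^2T}{\sigma}\Big).$$

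The algorithm needs neither $\eta$ nor $\sigma$. The next theorem shows that the leading term, the shortlist size and Lemma 2(a) are all nearly optimal.

**Theorem 7.** *For every sufficiently small $\sigma$, there is a valid $P$ on $\Theta(\sigma^{-2})$ actions with the following properties under independent exponential qualities of mean $\sigma$.*

- *(a) With probability at least $3/4$, $Q$ is valid and its winner uses $\Omega(\sigma^{-2})$ actions.*
- *(b) For every $T\ge\sigma^{-4}$ and every learner, even one that knows $P$, with probability at least $1/2$, $Q$ is valid and $\mathrm{Reg}_T=\Omega(\sqrt T/\sigma)$.*

The proofs are in Appendices D and E. A pivot adds at most one action, so the best possible exponent of $1/\sigma$ in the pivot bound lies between 2 and 4. We leave its value open.

## 7. Incorporating context

Suppose there are $m$ equally likely contexts and a finite policy class $\Pi$. Context $i$ has preferences $P_i(a,b)+\xi_{ia}-\xi_{ib}$, where $P_i$ is valid and the $\xi_{ia}$ are independent $N(0,\sigma^2)$ variables. A contextual von Neumann winner is a mixture of policies that beats or ties every policy in $\Pi$, on average over contexts.

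Similar policies now receive similar bonuses, so Lemma 2 does not apply. Lemma 1 still applies to the policy hull of Dudík et al.

**Theorem 8.** *The expected number of policies in a smallest exact contextual von Neumann winner is at most $1+5K\sqrt{m\ln|\Pi|}/\sigma$.*

The proof is in Appendix F. Carathéodory's theorem alone gives $1+m(K-1)$. This result is only structural: we have not extended the pivot or regret bounds to policy classes accessed through a classification oracle.

## References

- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- E. Bach, A. Black, S. Huiberts, S. Kafer. Beyond smoothed analysis: Analyzing the simplex method by-the-book. arXiv:2510.21613, 2025.
- E. Bach, S. Huiberts. Optimal smoothed analysis of the simplex method. *FOCS*, 2025.
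- A. Balsubramani, Z. Karnin, R. Schapire, M. Zoghi. Instance-dependent regret bounds for dueling bandits. *COLT*, 2016.
- S. Boodaghians, J. Brakensiek, S. Hopkins, A. Rubinstein. Smoothed complexity of 2-player Nash equilibria. *FOCS*, 2020.
- F. Brandl. The distribution of optimal strategies in symmetric zero-sum games. *Games Econ. Behav.*, 2017.
- K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
- D. Dadush, S. Huiberts. A friendly smoothed analysis of the simplex method. *STOC*, 2018.
- L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. *COLT*, 2015.
- J. Fearnley, R. Savani. Finding approximate Nash equilibria of bimatrix games via payoff queries. *ACM TEAC*, 2016.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
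- M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.
- S. Ito, H. Luo, T. Tsuchiya, Y. Wu. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. arXiv:2502.17625, 2025.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- J. Kelner, D. Spielman. A randomized polynomial-time simplex algorithm for linear programming. *STOC*, 2006.
- C. Lemke, J. Howson. Equilibrium points of bimatrix games. *J. SIAM*, 1964.
- A. Maiti, R. Boczar, K. Jamieson, L. Ratliff. Query-efficient algorithm to find all Nash equilibria in a two-player zero-sum matrix game. arXiv:2310.16236, 2023.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- R. Savani, B. von Stengel. Hard-to-solve bimatrix games. *Econometrica*, 2006.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *JACM*, 2004.
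- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 1996.
- M. Warmuth, J. Liao, G. Rätsch. Totally corrective boosting algorithms that maximize the margin. *ICML*, 2006.
- J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix A. The size of the winner (proofs of Lemmas 1 and 2)

The argument combines Minty's (1962) injective map with a density comparison, as in Kalai and Vempala (2005). A related Jacobian calculation appears in objective perturbation (Chaudhuri et al., 2011).

**Proof of Lemma 1.** Equilibria exist by the minimax theorem, applied to the antisymmetric payoff $u^\top Bw+\langle g,u-w\rangle$. Let $w$ and $w'$ be equilibria for $g$ and $g'$. Adding their optimality conditions and using skew-symmetry gives
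$$\langle w-w',g-g'\rangle\ge0.\tag{3}$$

Along a line of $g$'s parallel to axis $a$, the sets of possible values of $w_a$ are therefore ordered. Only countably many of these sets can contain two points. Fubini's theorem gives a unique equilibrium $w(g)$ for almost every $g$. All sets involved are semialgebraic, hence measurable.

Suppose $w(g)$ lies in the relative interior of $F$, and let $\Lambda$ project orthogonally onto the space parallel to $F$. Then $\Lambda(g+Bw)=0$. If $B_F$ is singular, this confines $g$ to a proper affine subspace, which has probability zero. Otherwise $w(g)$ is affine on the set of such $g$, with derivative $-B_F^{-1}\Lambda$.

On that set, the map $g\mapsto z=g+\lambda w(g)$ has Jacobian
$$\det(I-\lambda B_F^{-1})=\prod_i(1+\lambda^2/b_i^2).$$
By (3), the map is injective across all faces. Since $\rho(g)\le\bar\rho(z)$, changing variables and summing over faces proves the lemma. ∎

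**Proof of Lemma 2.** Every $u\in\mathcal C$ is nonnegative with $\|u\|_1\le2$. So Lemma 1 applies with $B=P$ and $\bar\rho=e^{2\lambda/\sigma}\rho$.

(a) A face of dimension $2j\ge2$ has support size $k\le2j+2\le4j$. Compression does not increase the Frobenius norm, so $2\sum_ib_i^2\le k^2\le16j^2$. By the AM–GM inequality, $\prod_ib_i^2\le(8j)^j$. Taking $\lambda=j\sigma$ gives
$$\Pr[\dim F=2j]\le e^{2j}\Big(\frac{8}{j\sigma^2}\Big)^j\le\Big(\frac{60}{j\sigma^2}\Big)^j.$$
This is at most $2^{-j}$ for $j\ge120/\sigma^2$, which yields the moment bounds.

(b) Split a ranking of $k$ items into halves, recursively. A split into parts of sizes $x$ and $y$ contributes a skew-symmetric matrix of rank two and nuclear norm $2\sqrt{xy}\le x+y$. So the comparison matrix has nuclear norm at most $k\lceil\log_2k\rceil$. Averaging and compression preserve this bound. Thus the geometric mean of the $b_i$ is $O(\ln 2j)$. The same choice of $\lambda$ gives $\Pr[\dim F=2j]\le(C\ln(2j)/(j\sigma))^{2j}$ for an absolute constant $C$, and the claim follows.

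(c) Suppose the equilibrium for $g+\sigma e_a$ does not use $a$. Then it is also an equilibrium for $g$, with $s_a\ge\sigma$. By uniqueness, translation by $\sigma e_a$ therefore maps the event $\{s_a<\sigma\}$ into the event $\{w_a>0\}$, up to a null set. By (1), $\Pr[s_a<\sigma]\le e\Pr[w_a>0]$. Sum over $a$. ∎

## Appendix B. Analysis of Lemke–Howson (proof of Theorem 3)

### B.1 Edges and corners

The polyhedron $H$ is pointed and has dimension $K$. Suppose that at some point $w$ vanishes on a set $Z$ and $s$ vanishes on a set $E$, with $|Z|+|E|>K$. By (2), $g_E$ then lies in a fixed affine space of dimension at most $K-|Z|<|E|$. This has probability zero, so we may assume that $H$ is simple.

For $S\ni1$, let *edge $S$* be the face of $H$ defined by
$$w_b=0\quad(b\notin S),\qquad s_b=0\quad(b\in S\setminus\{1\}).$$
When nonempty, it is one-dimensional, and $w$ has support exactly $S$ in its relative interior.

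Call $S$ *proper* if it contains another action from the block of action 1. Proper edges are bounded, because each block has a zero slack. The only nonempty edge that is not proper is the initial ray, since the best response to action 1 is almost surely unique.

An endpoint of an edge either has $w_1s_1=0$ and is an equilibrium, or has $w_a=s_a=0$ for exactly one $a\ne1$. In the second case it joins exactly two of our edges, $S$ and $S\cup\{a\}$ with $a\notin S$. We call it *corner $(S,a)$*. A walk that starts on the ray can neither repeat a corner nor leave along another ray. It therefore ends at an equilibrium.

Let $\pi_{S,a}$ be the probability that corner $(S,a)$ exists. The expected number of pivots is at most
$$2+\sum_{S\text{ proper}}\ \sum_{a\notin S}\pi_{S,a}.\tag{4}$$
From now on, sums range over proper $S$ and over corners with $\pi_{S,a}>0$.

### B.2 The two speeds at a corner are reciprocal

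We measure progress by $\tau=w_1+s_1$. At corner $(S,a)$, let $(dw,ds)$ be the direction of edge $S$, normalized by $ds_a=1$. Let $(dw',ds')$ be the direction of edge $S\cup\{a\}$, normalized by $dw'_a=1$. Define
$$\alpha_{S,a}=|dw_1+ds_1|,\qquad\beta_{S,a}=|dw'_1+ds'_1|.$$
These numbers do not depend on $g$, which enters only the constant terms of the constraints.

**Lemma 9.** $\alpha_{S,a}\,\beta_{S,a}=1$.

**Proof.** We have $ds=dv-P\,dw$, where $dv$ is constant on each block and $dw$ sums to zero on each block. Skew-symmetry therefore gives, for any two directions,
$$\langle dw,ds'\rangle+\langle dw',ds\rangle=0.$$
Apply this to each edge direction with itself, and then to the pair. The edge equations remove almost all terms, leaving
$$dw_1\,ds_1=0,\qquad dw'_1\,ds'_1=0,\qquad dw_1\,ds'_1+dw'_1\,ds_1=-1.$$
If $dw_1\,ds'_1\ne0$, then $ds_1=dw'_1=0$. Otherwise $dw'_1\,ds_1\ne0$, and then $dw_1=ds'_1=0$. In both cases $(dw_1+ds_1)(dw'_1+ds'_1)=-1$. ∎

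### B.3 The path is short

Let $\mu_S$ be the expected length of the range of $\tau$ on edge $S$, counting an empty edge as zero. Put $M_p=\sum_S|S|^p\mu_S$.

**Lemma 10.** *For fixed $p\ge1$, $M_p=O(\sigma^{-2p})$. For averages of rankings, $M_p=O((\sigma^{-1}\ln(2/\sigma))^p)$.*

**Proof.** The $\tau$-length of an edge is at most its $w_1$-length plus its $s_1$-length. We bound the two contributions separately.

First consider an interior point of edge $S$ with $w_1=y\in(0,1)$. Its remaining coordinates form an equilibrium of the game without action 1. In that game, the first block sums to $1-y$ and the qualities are $g_b+yP(b,1)$. These qualities are $\sigma$-smooth, and the support is $S\setminus\{1\}$.

Let $k_y$ be the support size in this reduced game. By uniqueness and Fubini's theorem, the $w_1$-lengths contribute at most $\int_0^1\mathbb E(1+k_y)^p\,dy$ to $M_p$. Lemma 2 bounds this integral.

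Next consider an interior point with $s_1=\theta$. Then $w$ is an equilibrium for the qualities $x=g+\theta e_1$, with support $S$. Let
$$D(x)=\big|x_1-\max_bx_b\big|,$$
where $b$ ranges over the other actions in the block of action 1. Since $S$ is proper, action 1 and another action of its block are both best responses. As $\|Pw\|_\infty\le1$, this forces $D(x)\le2$.

Let $\rho_{-1}$ be the marginal density of the qualities other than $g_1$. The $s_1$-lengths contribute at most
$$\int_0^\infty\mathbb E\big[k(g+\theta e_1)^p\,\mathbf 1\{D(g+\theta e_1)\le2\}\big]\,d\theta\ \le\ \int_{D(x)\le2}k(x)^p\rho_{-1}(x_{-1})\,dx.$$
The function $\tilde\rho(x)=\frac12e^{-D(x)}\rho_{-1}(x_{-1})$ is a probability density. It is $(\sigma/2)$-smooth, because $D$ is 1-Lipschitz in $\ell_1$ and $1+1/\sigma\le2/\sigma$. The last integral is at most $2e^2\,\mathbb E_{x\sim\tilde\rho}\,k(x)^p$, so Lemma 2 applies again. ∎

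### B.4 Corners are controlled by lengths

**Lemma 11.** *For every proper $S$ and every $a\notin S$, with $S'=S\cup\{a\}$,*
$$\sum_{b\notin S}\pi_{S,b}\,\alpha_{S,b}\le\frac{|S|}\sigma\,\mu_S,\qquad\qquad\pi_{S,a}\,\beta_{S,a}\le\frac{5|S'|}\sigma\,\mu_{S'}.$$

**Proof.** Let $R_S$ be the set of triples $(g,w,v)$ such that $(w,v)$ lies on edge $S$ for qualities $g$. We use as coordinates the vector $w$ supported in $S$, the vector $v$, and the qualities $g_b$ for $b\notin S\setminus\{1\}$. There are $K+1$ free coordinates. The remaining qualities are determined by
$$g_c=(v-Pw)_c\qquad(c\in S\setminus\{1\}).$$

For $X\subseteq R_S$, let $\nu_S(X)$ be the expected $\tau$-length of the slice of $X$ at $g$. The map from our coordinates to $(g,\tau)\in\mathbb R^{K+1}$ is affine. Hence $\nu_S$ has density $c_S\,\rho(g)$ in these coordinates, for a constant $c_S\ge0$. Its total mass is $\mu_S$, which is finite by Lemma 10.

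*Slacks.* Add $\delta>0$ to every entry of $v$, keeping the other coordinates fixed. This translation raises the qualities in $S\setminus\{1\}$ by $\delta$, and raises the slacks of all other actions by $\delta$. It maps $R_S$ into the part of $R_S$ where $s_b\ge\delta$ for every $b\notin S$. By (1), that part has mass at least $e^{-|S|\delta/\sigma}\mu_S$. Therefore
$$\nu_S\{s_b<\delta\text{ for some }b\notin S\}\le|S|\,\delta\,\mu_S/\sigma.$$

For fixed $g$ and small $\delta$, each existing corner $(S,b)$ contributes an end segment of $\tau$-length $\delta\alpha_{S,b}$ to this set. These segments are disjoint. Dividing by $\delta$ and applying Fatou's lemma gives the first inequality.

*Weights.* On $R_{S'}$, replace $w$ by $(1-\delta)w+\delta e_a$ within the block of $a$, and add $2\delta$ to every entry of $v$. Keep the free qualities fixed.

The change in $w$ has $\ell_1$-norm at most $2\delta$. So every entry of $v-Pw$ increases by an amount in $[0,4\delta]$. No slack decreases, and the qualities in $S'\setminus\{1\}$ increase by at most $4\delta$ each.

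This affine map sends $R_{S'}$ into $R_{S'}\cap\{w_a\ge\delta\}$, and has Jacobian at least $(1-\delta)^{|S'|}$. By (1),
$$\nu_{S'}\{w_a<\delta\}\le\Big(1-(1-\delta)^{|S'|}e^{-4|S'|\delta/\sigma}\Big)\mu_{S'}\le5|S'|\,\delta\,\mu_{S'}/\sigma.$$
When corner $(S,a)$ exists, it contributes a segment of length $\delta\beta_{S,a}$ for small $\delta$. Fatou's lemma gives the second inequality. ∎

### B.5 Counting pivots

By Lemma 9, the Cauchy–Schwarz inequality and Lemma 11,
$$\sum\pi_{S,a}=\sum\pi_{S,a}\sqrt{\alpha_{S,a}\beta_{S,a}}\le\Big(\sum\pi_{S,a}\alpha_{S,a}\Big)^{1/2}\Big(\sum\pi_{S,a}\beta_{S,a}\Big)^{1/2}\le\frac{\sqrt{5M_1M_2}}{\sigma}.$$
Here we used that each $S'$ arises from at most $|S'|$ pairs $(S,a)$. Lemma 10 and (4) now give both pivot bounds.

At corner $(S,a)$, the nonzero weights and $v$ solve a linear system of size $O(|S|)$. A pivot changes at most one row and one column of this system, so its inverse can be updated in $O(|S|^2)$ operations. Finding the next tight inequality takes $O(K|S|)$ operations. The same calculation as above gives
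$$\sum\pi_{S,a}|S|\le\sqrt{5M_2M_3}/\sigma=O(\sigma^{-6}).$$
Initialization and the first pivot cost $O(K)$. The expected running time is therefore $O(K\sigma^{-6})$. ∎

## Appendix C. Analysis of `Shortlist` (proof of Theorem 5)

Let $\Phi(U)=\inf_{Z(U)}f$, so that $\Phi(\emptyset)=\ln K$. Suppose no winner is supported in $U$. By compactness, $\max_a(Qz)_a\ge c\|z\|_1$ on $Z(U)$ for some $c>0$. Hence the infimum is attained.

At the minimizer, increasing a coordinate $b\in U$ cannot decrease $f$. This means $p^\top Qe_b\ge0$ for $b\in U$. Since $p^\top Qp=0$, the sampled action $b\notin U$ satisfies $\mathbb E[p^\top Qe_b]\le0$. Hoeffding's lemma gives
$$\Phi(U\cup\{b\})\le f(z+e_b)\le\Phi(U)+\eta\,p^\top Qe_b+\eta^2/2.$$
Thus $\Phi(U)-\eta^2|U|/2$ is a supermartingale, and it stops within $K$ steps.

For every $z\in Z(U)$,
$$f(z)\ge\eta\,w^\top Qz\ge\eta\sum_{b\in U}s_b\ge\eta^2(|U|-k_\eta).$$
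Optional stopping gives $\eta^2(\mathbb E|U|/2-k_\eta)\le\ln K$, which is the first claim. The second follows from Lemma 2(a) and (c). ∎

## Appendix D. Analysis of `SparringHistory` (proof of Theorem 6)

The conditional mean of $\hat\ell_t$ is $\ell_t=(1-Qp_t)/2$. Each $\beta_t(a)$ is at most 1, is nonincreasing in $t$, and is known before round $t$. Sums over $i$ below range over $t_0<i\le t$.

**The bonus covers the estimation error.** Fix $a$, and let
$$X_t=\sum_i\big(\hat\ell_i(a)-\ell_i(a)\big),\qquad B_t=t_0+\sum_i\beta_i(a).$$
Then $t\beta_t(a)\le B_t\le T$, and
$$\frac1{p_t(a)}\le\frac{t\,\beta_t(a)^2}{\gamma n}\le\frac{B_t\,\beta_t(a)}{\gamma n}.$$

Fix an integer $1\le M\le T$, and stop $X$ just before $B_t$ would exceed $M$. Its increments are at most $M/(\gamma n)$, and their conditional variances sum to at most $M^2/(\gamma n)$.

Freedman's (1975) inequality states that a martingale with increments at most $b$ and total conditional variance at most $V$ reaches $x$ with probability at most $\exp(-x^2/(2V+2bx/3))$. So the stopped process reaches $M/2$ with probability at most $e^{-\gamma n/10}\le T^{-4}$.

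If $X_t>B_t$, this happens for $M=\lceil B_t\rceil$. By a union bound over $a$ and $M$, the variable $Y=\max_{a,t}(X_t-B_t)_+$ is zero with probability at least $1-T^{-2}$. Since $Y\le T^2$, we get $\mathbb EY\le1$.

**Regret on the estimated losses.** For every $a$,
$$\sum_i\big(\langle q_i,\tilde\ell_i\rangle-\tilde\ell_i(a)\big)\le F_t:=\sum_i\frac1{\sqrt{i-t_0}}\sum_b\Big(2\sqrt{q_i(b)}+q_i(b)^{3/2}\tilde\ell_i(b)^2\Big).\tag{5}$$
This is the usual Tsallis-INF bound. To verify it, track the minimum value of the objective defining $q_i$, and write $j=i-t_0$.

Raising the coefficient from $\sqrt{j-1}$ to $\sqrt j$ lowers that value by at most $2j^{-1/2}\sum_b\sqrt{q_i(b)}$. Adding the nonnegative loss $\tilde\ell_i$ raises it by at least
$$\sum_b\min_{x\ge0}\Big[x\tilde\ell_i(b)+\sqrt j\,\frac{(\sqrt x-\sqrt{q_i(b)})^2}{\sqrt{q_i(b)}}\Big]=\sum_b\frac{q_i(b)\tilde\ell_i(b)}{1+\tilde\ell_i(b)\sqrt{q_i(b)/j}}.$$
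The value starts at zero and ends below $\sum_i\tilde\ell_i(a)$. Using $1/(1+y)\ge1-y$ gives (5).

**Combining the bounds.** Let $R_t=\max_a(QN_t)_a\ge0$ and $R^*=\max_{t\le T}\mathbb ER_t$. The two preceding steps give
$$R_t\le3t_0+2Y+2F_t+2\sum_i\langle q_i,\beta_i\rangle+\sum_i\big(1-2\langle q_i,\hat\ell_i\rangle\big).$$

By skew-symmetry, the $i$th term of the last sum has conditional mean
$$q_i^\top Qp_i=\frac{\gamma\,q_i^\top QN_{i-1}}{i-1}\le\frac{\gamma R_{i-1}}{i-1}.$$
So that sum has expectation at most $R^*/4$.

Next, $q_i\le2p_i$, and the conditional mean of $\tilde\ell_i(b)^2$ is at most $4/p_i(b)$. By Cauchy–Schwarz,
$$\mathbb EF_t\le10\sqrt{2(1+\ln T)}\;\mathbb E\sum_b\sqrt{N_t(b)}.$$
Since $N_i\le2N_{i-1}$, we also have $\sum_i\langle q_i,\beta_i\rangle\le6\sqrt n\sum_b\sqrt{N_t(b)}$. Hence, for all $t\le T$,
$$\mathbb ER_t\le3t_0+2+R^*/4+15\sqrt n\;\mathbb E\sum_b\sqrt{N_t(b)}.$$

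We finish with the self-bounding step used by Zimmert and Seldin and by Ito et al. We have $R_t\ge w^\top QN_t=\sum_bs_bN_t(b)$. Apply Cauchy–Schwarz to the actions with $s_b<\eta$ and AM–GM to the others:
$$15\sqrt n\sum_b\sqrt{N_t(b)}\le15\sqrt{nk_\eta T}+\frac{R_t}2+113\,n\sum_{b:\,s_b\ge\eta}\frac1{s_b}.$$
It follows that $R^*=O\big(nK+\sqrt{nk_\eta T}+n\sum_{s_b\ge\eta}1/s_b\big)$.

The term $nK$ can be dropped. Indeed, $K\le k_\eta+\sum_{s_b\ge\eta}1/s_b$, while $R^*\le T$ and $\min\{T,nk_\eta\}\le\sqrt{nk_\eta T}$.

Finally, the Azuma–Hoeffding bound gives $\mathbb E\,\mathrm{Reg}_T\le\mathbb ER_T+\sqrt{2T\ln K}$. Since $n=O(\ln^2T)$, the first claim follows. For the second, take $\eta=\sigma$ and apply Lemma 2 and Jensen's inequality. ∎

## Appendix E. Lower bounds (proof of Theorem 7)

Vector norms in this appendix are Euclidean.

**Lemma 12.** *There are constants $c>0$ and $C\ge1$ such that, for every large $K$, some skew-symmetric $P$ with off-diagonal entries $\pm1/2$ has the following property. Suppose $g\ge0$, $\|g\|\le1/32$ and $0\le\varepsilon\le1/(32\sqrt K)$. Then every $\varepsilon$-approximate winner $w$ of $Q$ has $|(Qw)_a|\le C\varepsilon$ for at least $cK$ actions.*

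**Proof.** Let $P=R/2$, where $R$ is skew-symmetric with independent random signs above the diagonal.

Fix a set of $\lfloor2cK\rfloor$ columns. The $n\ge K/2$ rows outside this set restrict to independent uniform sign vectors $x$. By the Paley–Zygmund inequality and symmetry, each halfspace $\{x:\langle x,u\rangle\ge\|u\|/2\}$ has probability at least $3/32$.

These halfspaces have VC dimension at most $d=\lfloor2cK\rfloor+1$. Their empirical frequencies are all within $t$ of their probabilities, except with probability $8(en/d)^de^{-nt^2/32}$ (Devroye et al., 1996, Theorem 12.5). Take $t=1/32$ and $c$ small enough for a union bound over the column sets.

Also, $\|R\|_{\rm op}=O(\sqrt K)$ with high probability (Vershynin, 2018, Theorem 4.4.5). So we can fix an $R$ with this norm bound such that every $u$ with at most $2cK$ nonzero entries has $(Ru)_b\ge\|u\|/2$ for at least $K/32$ rows $b$.

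Let $X=\{a:(Qw)_a\ge-C\varepsilon\}$, and suppose $|X|<cK$. Since $w^\top Qw=0$ and $Qw\le\varepsilon$, the mass of $w$ outside $X$ is at most $1/C$.

Write $w=u+r$, where $u$ keeps the coordinates in $X$ and those of size at least $1/(cK)$. Then $u$ has at most $2cK$ nonzero entries, and
$$\|r\|^2\le\frac1{CcK}\le\frac{\|w\|^2}{Cc}.$$
Among the $K/32$ rows supplied by $u$, one has $|(Rr)_b|=O(\|r\|)$. For large $C$, this row has $(Rw)_b>\|w\|/4$. Hence
$$(Qw)_b>\|w\|/8-\langle g,w\rangle\ge3\|w\|/32>\varepsilon,$$
a contradiction. ∎

Now take $K=\lfloor10^{-4}\sigma^{-2}\rfloor$. Since $\mathbb E\|g\|^2=2K\sigma^2$, Markov's inequality gives $\|g\|\le1/32$ with probability at least $3/4$. On this event $Q$ is valid.

**Part (a).** Lemma 12 with $\varepsilon=0$ gives at least $cK$ zero slacks. Since $H$ is almost surely simple, all of these actions are in the support.

**Part (b).** Let $\bar w$ be the empirical distribution of the $2T$ actions played, so that $\mathrm{Reg}_T=T\max_a(Q\bar w)_a$. Put $\delta=\sqrt{K/T}\le\sigma/100$ and $\varepsilon=\kappa\delta$, for a small constant $\kappa$. Let $E(w)$ be the event that at least $cK$ actions have $|(Qw)_a|\le C\varepsilon$.

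Condition on the grid cube of side $\delta$ that contains $g$, and consider only cubes meeting $\{\|g\|\le1/32\}$. On such a cube, $|Q(a,b)|\le3/4$. The qualities remain independent, with densities at most $e/\delta$.

For any two points of the cube, a single duel has KL divergence at most $10\delta^2$. So the conditional mutual information satisfies $I(g;\bar w)\le10\delta^2T=10K$.

For fixed $w$, the event $E(w)$ forces $\lceil cK\rceil$ of the numbers $g_a+(Pw)_a$ to lie within $2C\varepsilon$ of each other. For small $\kappa$, its conditional probability is at most
$$2^K(4eC\kappa)^{cK-1}\le e^{-100K}.$$
The data-processing inequality then gives
$$\Pr[E(\bar w)]\le\frac{10K+\ln2}{100K}<\frac14.$$

By Lemma 12, $\|g\|\le1/32$ and $\mathrm{Reg}_T\le\varepsilon T$ together imply $E(\bar w)$. So with probability at least $1/2$, $Q$ is valid and $\mathrm{Reg}_T>\kappa\sqrt{KT}=\Omega(\sqrt T/\sigma)$. ∎

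## Appendix F. Analysis of the policy hull (proof of Theorem 8)

Represent policy $\pi$ by the unit vector with entries $\mathbf 1\{\pi(i)=a\}/\sqrt m$, and let $\mathcal C$ be the convex hull of these vectors. Let $B$ be block diagonal with blocks $P_i$, so that $\|B\|_{\rm op}\le K$. Contextual winners correspond exactly to equilibria for $g=\xi/\sqrt m$.

The vector $g$ is Gaussian with covariance $\varsigma^2I$, where $\varsigma=\sigma/\sqrt m$. Put $X_u(z)=\lambda\langle z,u\rangle/\varsigma^2$. Its density satisfies
$$\rho(z-\lambda u)=\rho(z)\exp\big(X_u(z)-\tfrac12\mathbb EX_u^2\big).$$

For a bounded centered Gaussian process, Vitale (1996) shows that
$$\mathbb E\exp\Big(\sup_u\big(X_u-\tfrac12\mathbb EX_u^2\big)\Big)\le\exp\Big(\mathbb E\sup_uX_u\Big).$$
Here $\mathbb E\sup_{u\in\mathcal C}X_u\le(\lambda/\varsigma)\sqrt{2\ln|\Pi|}$. Lemma 1 with $\lambda=K$ therefore gives
$$\mathbb E\,2^{\dim F/2}\le\exp\big(K\sqrt{2m\ln|\Pi|}/\sigma\big).$$
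By Jensen's inequality, $\mathbb E\dim F\le5K\sqrt{m\ln|\Pi|}/\sigma$. By Carathéodory's theorem, the equilibrium is a mixture of at most $1+\dim F$ policies. ∎
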